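# Sharp Thresholds for Compressed Sensing Through Recurrent Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear network with $n$ states receives $s$ spikes per time step from $m$ afferents through Gaussian weights, and is read through $p$ noisy outputs. We determine how its dynamics govern recovery of the input when $s$ and the horizon are $m^{o(1)}$. The answer depends on one matrix $M$, computed from Riccati equations. Under two mild conditions, estimators that combine $\alpha s$ afferents at a time succeed when $-\alpha^{-1}\log\det(I-\alpha M)$ exceeds $2s\log m$, and learn essentially nothing below that value. Thus $-\log\det(I-M)$ sets the statistical threshold, while $\operatorname{tr}M$ sets the low-degree threshold, which a polynomial-time decoder attains. We then solve the network design problem exactly. At fixed output power, recurrence adds no information, but it can close the entire gap between the two thresholds. An amplifying chain is optimal, and random networks near the edge of stability also close the gap. For real-valued inputs of bounded dynamic range, $(1+\epsilon)s$ outputs suffice for stable, efficient recovery at a polynomial signal-to-noise ratio.

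## I. Introduction

We study the recovery of a sparse input $u_k$ from the output $y_k$ of the network
$$
r_{k+1}=Ar_k+Bu_k+d_k,\qquad y_k=Cr_k+e_k, \tag{1}
$$
in which $d_k$ is a disturbance and $e_k$ is measurement noise. The afferent weights $B$ are random and unstructured. The question is what the recurrent weights $A$ and the readout $C$ contribute.

### A. Motivation

Kafashan, Nandi and Ching [1] proposed (1) as a model of early sensory processing and asked when its dynamics give an advantage in compressed sensing. Their guarantees assume that $B$ or $CB$ is a restricted isometry, in which case a static network already works. Their explicit error bound is smallest at $A=0$, their design analysis is approximate, and they leave the theory of random networks open.

Three questions therefore remain. Which computable property of $(A,C)$ decides recoverability? Can a recurrent network succeed with fewer outputs than a static one? Which network is best?

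### B. Paper Contributions

1. For an arbitrary stable network, we find the sharp recovery threshold at every estimator degree, from single-afferent tests to exhaustive search (Theorem 7).
2. We find the optimal network of given size and output power, with both disturbance and noise present. We also bound what is possible without transient amplification (Theorem 9).
3. We extend the gain to real-valued inputs with arbitrary supports, for which $(1+\epsilon)s$ outputs suffice (Theorem 10).
4. We show that random networks near the edge of stability reach the statistical limit with an efficient decoder (Theorem 12).

The computational lower bounds are unconditional statements about estimators of bounded degree. They are not lower bounds against all algorithms.

### C. Prior Results in Sparse Input Recovery

Recovery conditions for (1) have been given in terms of coherence [2], restricted isometry [1], null spaces [3] and ranks [4]. A recent survey is [5]. In particular, [3] shows that uniform $\ell_1$ recovery of the whole input requires $CB$ to have the null space property. We avoid this obstruction by allowing a decoding delay. Related work on memory assumes that the full state is read [6], [7]. There, amplifying chains are known to have large Fisher memory [7].

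For $A=0$, the endpoints of our formula are the familiar statistical [8] and algorithmic [9], [10] thresholds of sparse regression, and we claim no novelty for them. Specially designed sensing matrices can close the gap between these thresholds, through power allocation [11] or spatial coupling [12], [13]. Here the sensing matrix is unstructured, and the analysis covers arbitrary time-invariant dynamics.

The proofs draw on several known ideas. The decoder combines decision feedback [14], information-density tests [15] and search over small subsets [16]. The optimal chain is a time-invariant relative of diagonal layering [17] and of the exponential allocation in [11]. The lower bound uses the low-degree estimation framework [18], coordinate degree [19] and conditioning on a good event [8], [10], [20]. Its comparison of norms is related to [21].

### D. Paper Outline

Section II gives the model and Section III the results. Section IV contains examples, and Section V concludes. The lemmas are proved in the appendices.

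## II. Problem Formulation

In (1), $A\in\mathbb R^{n\times n}$ has spectral radius below one, and $C\in\mathbb R^{p\times n}$ with $p\le n$. Neither depends on $B$. The columns $b_1,\dots,b_m$ of $B$ have law $\pi=\mathcal N(0,I/s)$. We take $d_k\sim\mathcal N(0,\delta I)$ and $e_k\sim\mathcal N(0,\sigma^2I)$, with $\delta\ge0$ and $\sigma>0$.

Before time $0$ the network is observed without input. After subtracting its known conditional mean, the initial state is $r_0\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is the steady-state Kalman covariance:
$$
\Sigma=\Sigma_+(I+\sigma^{-2}C^TC\Sigma_+)^{-1},\qquad \Sigma_+=A\Sigma A^T+\delta I .
$$
When $\delta=0$ this means $r_0=0$. Example 3 shows that a quiet start is needed. The vectors $b_a,d_k,e_k,r_0$ are all independent.

The decoder knows the parameters and $B$, and observes $y_1,\dots,y_K$. It has *delay* $L\le K$ if it estimates each $u_k$, $k\le K-L$, from $y_1,\dots,y_{k+L}$. The first $L$ outputs stack as
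$$
Y=\sum_{j=0}^{L-1}H_jBu_j+\xi. \tag{2}
$$
Block $t$ of $H_j$ is $CA^{t-1-j}$ for $t>j$ and zero otherwise. The Gaussian vector $\xi$ collects the effects of $r_0$, the disturbance and the noise.

*Definition 1:* A *spike train* is a sequence $u_k\in\{0,1\}^m$ whose supports $S_k$ have size $s$, with any $L$ consecutive supports pairwise disjoint.

Independent uniform supports form a spike train with probability at least $1-KLs^2/m$. Section III-D treats general inputs.

*Definition 2:* An estimator $f(B,Y)\in\mathbb R^m$ has *degree* $D$ if it is a finite sum of terms that each depend on $Y$ and on at most $D$ columns of $B$. For fixed $Y$, each term must be square integrable under $\pi$. For a uniformly random spike train $(u_0,\dots,u_{L-1})$, put
$$
\mathrm{mmse}_D=\inf_{f\text{ of degree }D}\ \frac1s\,\mathbb E\|f-u_0\|^2 .
$$

This class contains all polynomials of degree $D$ in $(B,Y)$, and allows arbitrary dependence on $Y$. The zero estimator has error $1$, and $\mathrm{mmse}_m$ is the unrestricted Bayes error.

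## III. Results

We first find the thresholds of an arbitrary network. We then optimize over networks, and finally pass to real-valued inputs. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm.

### A. Preliminaries

*Definition 3:* Let $\Omega=\operatorname{Cov}\xi+\sum_jH_jH_j^T$. Define
$$
M_L=H_0^T\Omega^{-1}H_0,\qquad \kappa_L=\operatorname{tr}M_L,\qquad
\psi_L(\alpha)=-\frac1\alpha\log\det(I-\alpha M_L)\quad(0<\alpha\le1).
$$

Since $H_0$ is the observability matrix, $M_L$ is a weighted observability Gramian. It satisfies $0\preceq M_L\prec I$. The function $\psi_L$ is nondecreasing, and
$$
\kappa_L\le\psi_L(\alpha)\le\frac{\kappa_L}{1-\alpha\|M_L\|}. \tag{3}
$$

The *reference model* is (1) with $Bu_k$ replaced by independent drives $w_k\sim\mathcal N(0,I)$. A spike train produces exactly such drives on any $L$ consecutive steps. In this model, $\operatorname{Cov}(w_0\mid Y)=I-M_L$. Hence $M_L\preceq M_{L+1}$.

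*Lemma 4:*

(i) Let $P_0=0$ and
$$
P_{j+1}=\sigma^{-2}C^TC+A^TP_j\big(I+(1+\delta)P_j\big)^{-1}A .
$$
Then $M_L=P_L\big(I+(I+\Sigma_+)P_L\big)^{-1}$. In particular, $\|M_L\|\le1/(1+\delta)$.

(ii) From any drives $w_0,\dots,w_{k-1}$ and the outputs $y_1,\dots,y_{k+L}$, a Kalman filter computes
$$
Y^{(k)}=\sum_{j=0}^{L-1}H_jw_{k+j}+\xi^{(k)},
$$
where $\xi^{(k)}$ has the law of $\xi$ and does not depend on the drives. In the reference model, $(Y^{(k)},w_k,w_{k+1},\dots)$ is independent of the past $(w_{<k},y_{\le k})$. Given that past, $Y^{(k)}$ is a translate of $(y_{k+1},\dots,y_{k+L})$.

*Proof:* See Appendix A. ∎

The next lemma says that a network with large $\kappa_L$ cannot confuse a present spike with a later one.

*Lemma 5 (Timing):* For every $j\ge1$,
$$
\operatorname{tr}(H_0^T\Omega^{-1}H_j)\le\kappa_L\Big(1-\frac{\kappa_L^2}{32n^2}\Big).
$$

*Proof:* See Appendix B. ∎

*Lemma 6:*

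(i) Let two jointly Gaussian vectors have finite mutual information $\mathcal I$. Let $\Lambda$ be the density of their joint law with respect to the product of the marginals. Under the joint law,
$$
\mathbb E\Lambda^\theta\le e^{(\theta+\theta^2)\mathcal I}\qquad(|\theta|\le1).
$$

(ii) Let $z,X$ be centered and jointly Gaussian, with $\operatorname{Cov}z=vI$ and $\operatorname{Cov}X=V$. For $t>0$ put
$$
\Delta=\sqrt v\big(\sqrt{2t\operatorname{tr}V}+t\sqrt{\|V\|}\big).
$$
Then $\mathbb P(|z^TX-\mathbb Ez^TX|>3\Delta)\le4e^{-t}$. If $z$ and $X$ are independent, then $\mathbb P(|z^TX|>\Delta)\le2e^{-t}$.

*Proof:* See Appendix C. ∎

### B. Case 1: Arbitrary Networks Driven by Spike Trains

*Theorem 7 (Sharp thresholds):* Fix $\epsilon\in(0,1)$. Let $m\to\infty$ with $Ks=m^{o(1)}$ and $1\le D\le s$. The network and all other parameters may vary with $m$.

(a) If $\psi_L(D/s)\le2(1-\epsilon)s\log m$, then $\mathrm{mmse}_D\to1$. If this holds with $D=s$, then also $\mathrm{mmse}_m\to1$.

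(b) Suppose that $\psi_L(D/s)\ge2(1+\epsilon)s\log m$, and that
$$
n=O(s\log m),\qquad \limsup\,(D/s)\|M_L\|<1. \tag{4}
$$
Then $\mathrm{mmse}_D\to0$. Moreover, a decoder with delay $L$ and $(2m)^Dm^{O(1)}$ operations per step recovers $u_0,\dots,u_{K-L}$ exactly with probability at least $1-m^{-c}$. This holds for each spike train, with a constant $c>0$ that does not depend on the train.

By Lemma 4, the second condition in (4) is automatic if $\delta$ is bounded away from $0$ or $D/s$ is bounded away from $1$.

In both parts of the proof we write $N=Ls$ and
$$
F(d)=-\tfrac12\log\det\big(I-\tfrac dsM_L\big).
$$
This function is convex, with $F(0)=0$ and $F(D)/D=\psi_L(D/s)/(2s)$.

*Proof of (a):* Label the spikes by $i\in[N]$, with $s$ labels for each time $t(i)\in\{0,\dots,L-1\}$. A uniform injection $\phi:[N]\to[m]$ assigns them to afferents. Put $\beta_i=b_{\phi(i)}$. Then $Y=\sum_iH_{t(i)}\beta_i+\xi$, and $(\beta,Y)$ is independent of $\phi$. Given $(\phi,\beta,Y)$, the other columns are independent with law $\pi$.

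*Step 1: Information carried by a set of spikes.* Let $\mathcal J$ consist of the nonempty sets $J\subseteq[N]$ with at most $D$ labels at each time. Write $J_k$ for the labels of $J$ at time $k$.

Apply the chain rule in time order. Since the columns are independent, conditioning on all earlier spikes can only increase each term. Lemma 4(ii), the inequality $M_{L-k}\preceq M_L$, and convexity give
$$
\mathcal I(\beta_J;Y)\le-\frac12\sum_k\log\det\Big(I-\frac{|J_k|}{s}M_{L-k}\Big)
\le |J|\frac{F(D)}D\le(1-\epsilon)|J|\log m. \tag{5}
$$

*Step 2: A good event.* Let $\Lambda_J$ be the density ratio of $(\beta_J,Y)$, and set $\tau=m^{1-\epsilon/4}$. Lemma 6(i) with $\theta=\epsilon/2$ gives
$$
\mathbb P(\Lambda_J>\tau^{|J|})\le m^{-\epsilon^2|J|/8}.
$$
There are at most $N^d$ sets of size $d$, and $N=m^{o(1)}$. So the event $\mathcal G_1=\{\Lambda_J\le\tau^{|J|}\text{ for all }J\in\mathcal J\}$ has probability $1-o(1)$. By Markov's inequality, so does
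$$
\mathcal G=\mathcal G_1\cap\{\mathbb P(\mathcal G_1\mid Y)\ge1/2\}.
$$

Let $\mathbb E'$ denote expectation given $Y$ and $\mathcal G$. Under this conditioning, $\phi$ is still uniform and independent of $\beta$, and the unused columns still have law $\pi$. For $J\in\mathcal J$, the law $\nu_J$ of $\beta_J$ has density at most $(2\tau)^{|J|}$ with respect to $\pi^J$. Therefore
$$
\Big(\int h\,d\nu_J\Big)^2\le(2\tau)^{|J|}\int h^2\,d\pi^J. \tag{6}
$$

*Step 3: Estimators of degree $D$.* Let $f$ be a scalar function of degree $D$ with $\mathbb Ef^2<\infty$. For fixed $Y$, take its Hoeffding decomposition $f=\sum_{|T|\le D}f_T$ under $\pi^m$. Each $f_T$ depends only on the columns in $T$ and has mean zero in each of them. Also $\|f\|_\pi^2=\sum_T\|f_T\|_\pi^2$.

Let $\Phi$ be the range of $\phi$. Averaging $f$ over the used columns gives $\bar f=\sum_{d=0}^DG_d$, where
$$
G_d=\sum_{R\subseteq\Phi,\ |R|=d}\ \ \sum_{T\cap\Phi=\emptyset}\int f_{R\cup T}\,d\nu_{\phi^{-1}(R)} .
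$$
For fixed $\phi$ and $R$, the terms of the inner sum are orthogonal in the unused columns. Apply Cauchy–Schwarz over the at most $N^d$ sets $R$, then (6), and then $\mathbb P(R\subseteq\Phi)\le(N/m)^d$. Each component of $f$ has at most $D^d$ splittings $R\cup T$. Thus
$$
\mathbb E'G_d^2\le\chi^{2d}\|f\|_\pi^2,\qquad \chi^2=\frac{2\tau N^2D}{m}=o(1). \tag{7}
$$
On the other hand,
$$
\mathbb E'G_0^2=\sum_T\mathbb P(T\cap\Phi=\emptyset)\|f_T\|_\pi^2\ge(1-DN/m)\|f\|_\pi^2 .
$$
For large $m$, it follows that $\mathbb E'f^2\ge\mathbb E'\bar f^2\ge\|f\|_\pi^2/4$.

Let $h(\phi)$ have mean zero and variance one. Since $\mathbb E'[G_0\mid\phi]=f_\emptyset$, the term $G_0$ is orthogonal to $h$. By (7),
$$
|\mathbb E'fh|\le2\chi\|f\|_\pi\le4\chi(\mathbb E'f^2)^{1/2}.
$$
Now average over $Y$, and use Cauchy–Schwarz on $\mathcal G^c$, which is independent of $\phi$:
$$
|\mathbb Efh|\le\big(4\chi+\mathbb P(\mathcal G^c)^{1/2}\big)(\mathbb Ef^2)^{1/2}.
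$$
So every function of degree $D$ has uniformly vanishing correlation with every function of the input. Each coordinate $u_{0,a}$ therefore has estimation error at least $(1-o(1))\operatorname{Var}u_{0,a}$. These variances sum to $s(1-s/m)$, which proves $\mathrm{mmse}_D\to1$.

*Step 4: Unrestricted estimators.* If $D=s$, then $\mathcal J$ contains every nonempty subset of $[N]$. Let $f_a=\mathbb E[u_{0,a}\mid B,Y]$, so that $\sum_af_a^2\le\sum_af_a=s$ pointwise.

The terms with $T=\emptyset$ in the proof of (7) need no bound on the degree. They give
$$
\mathbb E'\big(\mathbb E'[f_a\mid\phi]-f_{a,\emptyset}\big)^2\le4\chi^2\|f_a\|_\pi^2 .
$$
Since $\mathbb E'u_{0,a}^2=s/m$, Cauchy–Schwarz yields
$$
\sum_a\mathbb E[f_au_{0,a}]\le s^2/m+2\chi s+s\,\mathbb P(\mathcal G^c)=o(s).
$$
The left side equals $s(1-\mathrm{mmse}_m)$. ∎

*Proof of (b):* Fix a spike train and write $\kappa=\kappa_L$. By (3) and (4), both $\kappa/(s\log m)$ and $\eta=\kappa^2/(64n^2)$ are bounded below by positive constants.

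Put $X=H_0^T\Omega^{-1}Y$, which has covariance $M_L$. For $R\subseteq[m]$ with $|R|\le s$, let $q_R$ be the density at $Y$ of
$$
\mathcal N\Big(H_0\sum_{a\in R}b_a,\ \ \Omega-\frac{|R|}sH_0H_0^T\Big).
$$
Call a set $R$ of size $D$ *accepted* if it passes both of the following tests:
$$
b_a^TX\ge(1-\eta)\kappa/s\quad\text{for all }a\in R, \tag{8}
$$
$$
q_R/q_{R\setminus J}\ge m^{(1+\epsilon/4)|J|}\quad\text{for all nonempty }J\subseteq R. \tag{9}
$$
The estimator is
$$
f=\binom{s-1}{D-1}^{-1}\sum_{R\text{ accepted}}\mathbf 1_R ,
$$
which has degree $D$. Let $N_-$ count the rejected $D$-subsets of $S_0$, and let $N_+$ count the accepted sets not contained in $S_0$. Then
$$
\|f-u_0\|\le\|f-u_0\|_1\le s\,(N_-+N_+)\Big/\binom sD. \tag{10}
$$

*Step 1: Timing.* Let $J$ consist of $j\le2s$ afferents that fire in the window, and let $z=\sum_{a\in J}b_a$. Apply Lemma 6(ii) with $v=j/s$ and $t=c_1j\log m$. If $c_1>0$ is a small enough constant, then
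$$
3\Delta\le3j\Big(\sqrt{2c_1(\kappa/s)\log m}+\sqrt2\,c_1\log m\Big)<j\eta\kappa/s .
$$
For $a\in S_0$, the mean of $b_a^TX$ is $\kappa/s$. For an afferent that fires later in the window, Lemma 5 bounds it by $(1-2\eta)\kappa/s$. Hence a given member of $S_0$ fails (8) with probability at most $4m^{-c_1}$. Any $j\le 2s$ given later afferents all pass (8) with probability at most $4m^{-c_1j}$.

*Step 2: Correct sets.* Let $J\subseteq R\subseteq S_0$ with $|J|=j$. Then $q_R/q_{R\setminus J}$ is the density ratio of $b_J$ and $Y-H_0\sum_{a\in R\setminus J}b_a$. Their mutual information is
$$
F(D)-F(D-j)\ge jF(D)/D\ge(1+\epsilon)j\log m .
$$
By Lemma 6(i) with $\theta=-\epsilon/4$, test (9) fails for this $J$ with probability at most $m^{-\epsilon^2j/16}$.

Sum over $J$ and use Step 1. Each $R\subseteq S_0$ is then rejected with probability at most $m^{-c_2}$, for a constant $c_2>0$. Since $N_-\le\binom sD$, we obtain $\mathbb EN_-^2\le m^{-c_2}\binom sD^2$.

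*Step 3: Incorrect sets.* Call an afferent *silent* if it does not fire in the window. Silent columns are independent of $Y$ and of all other columns. Integrating $q_R$ over $b_J\sim\pi^J$ gives $q_{R\setminus J}$. By Markov's inequality, a silent set $J$ passes (9) with conditional probability at most $m^{-(1+\epsilon/4)|J|}$.

Consider two $D$-sets $R,R'$ whose union contains $j$ later afferents and $l$ silent ones. Expose first the silent columns in $R$, and then those in $R'\setminus R$. Together with Step 1, this bounds the probability that both sets are accepted by
$$
\min\{m^{-(1+\epsilon/4)l},\ 4m^{-c_1j}\}\le4m^{-l-c_3(j+l)},
$$
with $c_3>0$. The last inequality takes a geometric mean with weight $\epsilon/10$ on the second term.

Since $\binom s{D-i}\le s^i\binom sD$, there are at most $\binom sD^2m^l(4s^2N)^{j+l}$ such pairs. Summing over $j+l\ge1$ gives $\mathbb EN_+^2\le m^{-c_3+o(1)}\binom sD^2$.

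*Step 4: Feedback.* By (10), $\mathbb E\|f-u_0\|^2\le m^{-c_4}$ for a constant $c_4>0$. Rounding $f$ thus returns $u_0$ except with probability $4m^{-c_4}$.

At time $k$, the decoder feeds its earlier decisions to the filter of Lemma 4(ii) and applies the same rule to the result. Until the first error, that result is the true $Y^{(k)}$, which has the form (2). A union bound over at most $K=m^{o(1)}$ steps completes the proof. ∎

*Remark 8:* For $s\to\infty$ and under (4), the theorem gives three phases, with boundaries sharp up to a factor $1+o(1)$.

| Regime | Recovery |
|---|---|
| $2s\log m<\operatorname{tr}M_L$ | Exact, in polynomial time |
| $\operatorname{tr}M_L<2s\log m<-\log\det(I-M_L)$ | Requires, and is achieved at, degree $\alpha s$, where $\psi_L(\alpha)=2s\log m$ |
| $2s\log m>-\log\det(I-M_L)$ | Impossible |

### C. Case 2: The Optimal Network Under Disturbance and Noise

Define the signal power per output and the effective signal-to-noise ratio by
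$$
\Pi=\frac1p\sum_{j\ge0}\|CA^j\|_F^2,\qquad \varrho=\frac{\Pi}{\sigma^2+\delta\Pi}.
$$
Assume $\Pi>0$ and set $g=(1+\varrho)^{p/(2n)}>1$.

When $n=Wp$, the *amplifying chain* has layers $r^{(1)},\dots,r^{(W)}\in\mathbb R^p$ and is defined by
$$
(Ar)^{(l)}=g\,r^{(l+1)}\ \ (l<W),\qquad (Ar)^{(W)}=0,\qquad Cr=\sqrt{\Pi(g^2-1)/\varrho}\ r^{(1)} .
$$
Its matrix $A$ is nilpotent, and its power is $\Pi$.

*Theorem 9 (Optimal design):*

(a) For every network, every delay and every $\alpha\in(0,1]$,
$$
\psi_L(1)\le p\log(1+\varrho),\qquad
\psi_L(\alpha)\le-\frac n\alpha\log\big(1-\alpha(1-g^{-2})\big),
$$
$$
\kappa_L\le n\big(1-(1+\varrho)^{-p/n}\big). \tag{11}
$$

(b) The amplifying chain attains all these bounds simultaneously for $L\ge W$.

(c) If $A=0$, then $\kappa_L\le p$. If $\|A\|\le1$, then $\kappa_L\le p\big(1+\log(n/p)\big)$. Both bounds hold at every power and noise level.

*Proof:* (a) Let $\mathcal H=[H_0\ \cdots\ H_{K-1}]$ for a window of length $K$, and let $\lambda_i$ be the $Kp$ eigenvalues of $\mathcal H\mathcal H^T$. Their average is at most $\Pi$, and $\operatorname{Cov}\xi\succeq\sigma^2I+\delta\mathcal H\mathcal H^T$. In the reference model, Lemma 4(ii), the chain rule and concavity give
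$$
\sum_{L=1}^K\psi_L(1)=2\,\mathcal I(w_{<K};y_1,\dots,y_K)
\le\sum_i\log\Big(1+\frac{\lambda_i}{\sigma^2+\delta\lambda_i}\Big)\le Kp\log(1+\varrho).
$$
Since $\psi_L(1)$ is nondecreasing in $L$, letting $K\to\infty$ proves the first bound.

Write the eigenvalues of $M_L$ as $1-e^{-x_i}$. The first bound says that the average of the $x_i$ is at most $2\log g$. The functions $-\log(1-\alpha+\alpha e^{-x})$ and $1-e^{-x}$ are increasing and concave, so Jensen's inequality gives the other two bounds.

(b) Each disturbance entry reaches the output of the chain exactly once. Without input, the outputs are therefore independent across time, with variance $\sigma_*^2=\sigma^2+\delta\Pi$ per entry. Conditioning on past outputs leaves their law unchanged, so $\operatorname{Cov}\xi=\sigma_*^2I$. With drives $w_k$,
$$
y_t=\sigma_*\sqrt{g^2-1}\,\sum_{l=1}^Wg^{l-1}w_{t-l}^{(l)}+\xi_t, \tag{12}
$$
where $w_k=0$ for $k<0$.

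For $L=W$, this gives $\Omega=\operatorname{diag}(\sigma_*^2g^{2t}I_p)_{t=1}^W$ and $\Omega^{-1/2}H_0=\sqrt{1-g^{-2}}\,I$. Hence $M_W=(1-g^{-2})I$, which attains the bounds. Monotonicity in $L$ covers $L>W$.

(c) If $A=0$, then $M_L\prec I$ has rank at most $p$.

Now let $\|A\|\le1$ and put $Q_j=P_j(I+P_j)^{-1}$. Lemma 4 gives $M_L\preceq Q_L$ and $P_{j+1}\preceq\sigma^{-2}C^TC+A^TQ_jA$. With eigenvalues in decreasing order, Weyl's inequality yields $\lambda_{i+p}(P_{j+1})\le\lambda_i(Q_j)$. Induction on $j$ then gives $\lambda_i(Q_j)\le1/\lceil i/p\rceil\le\min(1,p/i)$. Sum over $i\le n$. ∎

A static network with $CC^T=\Pi I$ has
$$
\psi_L(1)=p\log(1+\varrho),\qquad \kappa_L=\frac{p\varrho}{1+\varrho}.
$$
It is thus already statistically optimal, and the benefit of dynamics is computational. As $n/p$ grows, (11) tends to $p\log(1+\varrho)$, so the middle phase of Remark 8 disappears. The chain spreads the same information over many small eigenvalues of $M_L$, for which the trace and the log-determinant agree.

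### D. Case 3: Real-Valued Inputs With Arbitrary Supports

We now allow any input sequence with $\|u_k\|_0\le s$ and $\|u_k\|^2\le s$ whose nonzero entries have modulus at least $u_{\min}$. The supports may persist or change freely.

The network has two parallel parts, each of power $\Pi$. A static part with $A=0$ and $C=\sqrt\Pi\,I_{p_1}$, where $p_1>s$, measures the amplitudes. An amplifying chain with $p_2$ outputs and $W$ layers locates the supports. Put
$$
\omega=\sqrt{p_1/s}-1,\qquad \zeta=16/\omega^2,\qquad \kappa=Wp_2(1-g^{-2}),\qquad g^{2W}=1+\varrho,
$$
$$
\Delta(t)=\sqrt{(1+\zeta)s/\kappa}\,\big(\sqrt{2t}+t/\sqrt{p_2}\big).
$$

*Theorem 10 (Stable recovery):* Let $\gamma\in(0,1)$, $t_0=\log(mK/\gamma)$ and $t_1=\log(2WsK/\gamma)$. Suppose that
$$
\Delta(t_0)+6\Delta(t_1)<u_{\min}.
$$
For each input as above, a polynomial-time decoder with delay $W$ finds every support and achieves
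$$
\|\hat u_k-u_k\|^2\le\zeta s/\varrho\qquad(0\le k\le K-W), \tag{13}
$$
with probability at least $1-6\gamma-K(e^{-s\omega^2/8}+e^{-s/2})$.

*Proof:* Let $B_1,B_2$ be the afferent weights of the two parts. After rescaling, the static part reports $B_1u_k+\mathcal N(0,I/\varrho)$. Let $\tilde u_k$ be the least-squares estimate from this report on the true support.

A $p_1\times s'$ standard Gaussian matrix has least singular value at least $\sqrt{p_1}-\sqrt{s'}-t$, except with probability $e^{-t^2/2}$ [22]. So the relevant submatrix of $B_1$ has least singular value at least $\omega/2$, except with probability $e^{-s\omega^2/8}$. The noise projected onto its range has norm at most $2\sqrt{s/\varrho}$, except with probability $e^{-s/2}$. Outside these events, every $\tilde u_k$ satisfies (13). Condition on such a realization of the static part, which is independent of the chain.

Fix $k$. Set $x_j=u_{k+j}$ for $j\ge0$ and $x_j=u_{k+j}-\tilde u_{k+j}$ for $j<0$, with $x_j=0$ if $k+j<0$. Subtract the response to $\tilde u_0,\dots,\tilde u_{k-1}$ from the chain output $y_{k+t}$. Divide by $\sigma_*g^t$ and stack over $t=1,\dots,W$. By (12), the result is
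$$
X=\sqrt{1-g^{-2}}\sum_{|j|<W}g^{-j}Z_jB_2x_j+\xi' .
$$
Here $(Z_jw)^{(t)}=w^{(t-j)}$, with layers out of range read as zero, and block $t$ of $\xi'$ has covariance $g^{-2t}I$.

Within one block, different values of $j$ use independent layers of $B_2$. The $t$-th diagonal block of $V=\operatorname{Cov}X$ is therefore at most
$$
\Big[(1-g^{-2})\sum_{j=0}^{t-1}g^{-2j}+g^{-2t}+\frac\zeta\varrho(1-g^{-2})\sum_{j=1}^{W-1}g^{2j}\Big]I\preceq(1+\zeta)I .
$$
Consequently $\operatorname{tr}V\le(1+\zeta)Wp_2$ and $\|V\|\le(1+\zeta)W$.

For the column $b_a$ of $B_2$, form the score
$$
z_a=\frac{s\,b_a^TX}{Wp_2\sqrt{1-g^{-2}}}.
$$
Since $\operatorname{tr}Z_j=0$ for $j\ne0$, its mean is $u_{k,a}$.

At most $2Ws$ afferents appear in the vectors $x_j$. For each of them, Lemma 6(ii) gives $|z_a-u_{k,a}|\le3\Delta(t_1)$ except with probability $4e^{-t_1}$. Every other column is independent of $X$, so $|z_a|\le\Delta(t_0)$ except with probability $2e^{-t_0}$. The total failure probability over all $a$ and $k$ is at most $6\gamma$.

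On the remaining event, $\{a:|z_a|\ge u_{\min}-3\Delta(t_1)\}$ is the support of $u_k$. The decoder computes this set using its own earlier estimates, and then applies least squares to the static report. By induction, $\hat u_k=\tilde u_k$ for all $k$. ∎

*Remark 11:* Assume $s/\log(mK)\to\infty$, and fix $\epsilon$ and $u_{\min}$.

(i) Let $KsW=m^{o(1)}$ and $s\ll p_1\ll p_2$, and take $\gamma=1/\log m$. The hypothesis holds once $u_{\min}^2\kappa\ge2(1+\epsilon)s\log m$. At $u_{\min}=1$ this is the threshold of Theorem 7, so unknown amplitudes and arbitrary supports cost nothing to first order.

(ii) Take $p_1=\lceil(1+\epsilon/2)s\rceil$, $p_2=\lfloor\epsilon s/3\rfloor$ and $W=\lceil c\log(mK)\rceil$. If $\varrho\ge2^W$, then $\kappa\ge Wp_2/2$, and the hypothesis holds with $\gamma=1/m$ for a large constant $c$. Thus **$(1+\epsilon)s$ outputs and $O(s\log(mK))$ states suffice at signal-to-noise ratio $(mK)^{O(1)}$**, and the error (13) does not accumulate over time. Fewer than $s$ outputs cannot determine $s$ real amplitudes per step over a long horizon, even without noise.

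## IV. Examples

### A. Example 1: Three Architectures at 30 dB

Take $\varrho=1023$ and $n=20p$. Theorem 9 gives the following values.

| Network | $\kappa_L/p$ |
|---|---|
| Static | below $1$ |
| Any network with $\lVert A\rVert\le1$ | below $4$ |
| Amplifying chain, $g=2^{1/4}$ | $5.86$ |
| Statistical limit, $\log(1+\varrho)$ | $6.93$ |

In general, the chain reaches a fraction $1-\epsilon$ of the limit once $n/p\ge\log(1+\varrho)/(2\epsilon)$. A network with $\|A\|\le1$ needs $n/p\ge(1+\varrho)^{1-\epsilon}/e$. This includes every stable network with symmetric or normal connectivity.

### B. Example 2: Random Networks Near the Edge of Stability

Let $A=g_0G$, where $G$ has independent $\mathcal N(0,1/n)$ entries. Observe $p$ of the neurons, so that $C=\sqrt{\Pi(1-g_0^2)}\,E$ with $E=[I_p\ 0]$.

*Theorem 12:* Fix $\Pi,\sigma,\delta$ and $\epsilon>0$. There exist $g_0<1$, $L$ and $\nu$ with the following property. If $n\ge\nu p$ and $p\to\infty$, then with probability tending to one the network is stable, its power is within a factor $1\pm\epsilon$ of $\Pi$, and
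$$
\kappa_L\ge(1-\epsilon)\,p\log(1+\varrho).
$$

*Proof:* See Appendix D. ∎

Taking $n=\lceil\nu p\rceil$ in Theorem 7 shows that $(2+\epsilon')s\log m/\log(1+\varrho)$ outputs suffice for polynomial-time recovery, for any fixed $\epsilon'>0$. By Theorems 7(a) and 9(a), no network of the same power and no decoder can lower the constant $2$.

### C. Example 3: An Observer Who Starts Late

Suppose that observation begins while the network is already active. We model this by replacing $\Sigma$ with the stationary covariance $(1+\delta)\sum_jA^j(A^j)^T$. The reference model is then stationary.

Slide a window of length $L$ along a record of length $K$. For each $j<L$,
$$
(K-L+1)\operatorname{tr}(H_j^T\Omega^{-1}H_j)\le\sum_{k=0}^{K-1}\mathbb E\big\|\mathbb E[w_k\mid y_1,\dots,y_K]\big\|^2\le Kp .
$$
The last step holds because the outputs span a Gaussian space of dimension $Kp$. Letting $K\to\infty$ gives $\operatorname{tr}(H_j^T\Omega^{-1}H_j)\le p$.

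For $J\in\mathcal J$, we have $\mathcal I(\beta_J;Y)=-\frac12\log\det(I-Q)$, where
$$
Q=\frac1s\sum_{i\in J}\Omega^{-1/2}H_{t(i)}H_{t(i)}^T\Omega^{-1/2},\qquad \|Q\|\le\frac Ds,\qquad \operatorname{tr}Q\le\frac{|J|p}{s}.
$$
The proof of Theorem 7(a) uses the network only through (5). For $D<s$, it therefore holds here with $p/(1-D/s)$ in place of $\psi_L(D/s)$. A late observer of degree $o(s)$ needs $p\ge(2-o(1))s\log m$, whatever the dynamics.

## V. Conclusion

### A. Summary

The spectrum of one Riccati matrix determines when sparse inputs to a linear network can be recovered, and at what estimator degree. At fixed output power, dynamics cannot improve on the statistical limit of the best static network. They can make that limit attainable by an efficient decoder. An amplifying chain does this optimally, and a sufficiently large random network does it when its gain is near one.

### B. Implications and Future Work

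The quantity $\operatorname{tr}M_L$ is computable in polynomial time, so it gives a direct way to compare architectures such as the excitatory–inhibitory networks of [1].

Our sharp constants assume $Ks=m^{o(1)}$, Gaussian afferent weights, and white disturbance and noise. The recovery guarantees hold for each fixed input, rather than for all inputs at once. The degree bound does not exclude lattice methods, which recover discrete inputs at exponentially small noise [23]. Sharp network thresholds for polynomial sparsity, and for nonlinear dynamics, are not addressed here.

## Appendix A: Proof of Lemma 4

(i) In the reference model, write $Y=H_0r_1+\xi''$, where $\xi''$ is independent of $r_1$ and has covariance $\Omega''$. Define $P_L=H_0^T(\Omega'')^{-1}H_0$. For any $\Gamma\succeq0$, the Woodbury identity gives
$$
H_0^T(\Omega''+H_0\Gamma H_0^T)^{-1}H_0=P_L(I+\Gamma P_L)^{-1}. \tag{14}
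$$
Taking $\Gamma=\operatorname{Cov}r_1=I+\Sigma_+$ gives the formula for $M_L$. It also gives $M_L\preceq\Gamma^{-1}\preceq I/(1+\delta)$.

Given $r_1$, the output $y_1$ is independent of the later outputs, so their information matrices add. The first contributes $\sigma^{-2}C^TC$. The others observe $r_2=Ar_1+w_1+d_1$, and (14) with $\Gamma=(1+\delta)I$ gives the second term of the recursion.

(ii) Let $\hat r_k$ be the steady-state Kalman estimate computed with the known drives. The error $r_k-\hat r_k$ is a linear function of $r_0$, $d_{<k}$ and $e_{\le k}$ alone. It has covariance $\Sigma$, and is independent of the innovations up to time $k$ and of all later noise. Hence $Y^{(k)}=(y_{k+t}-CA^t\hat r_k)_{t=1}^L$ has the stated properties. ∎

## Appendix B: Proof of Lemma 5

Assume $\kappa=\kappa_L>0$, since otherwise $H_0=0$. In the reference model, let $X_j=\mathbb E[w_j\mid Y]$ for all $j\ge0$, and use the norm $|X|^2=\mathbb E\|X\|^2$. Then $|X_0|^2=\kappa$ and $\langle X_0,X_j\rangle=\operatorname{tr}(H_0^T\Omega^{-1}H_j)$.

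For finitely many real coefficients $x_i$,
$$
\Big|\sum_ix_iX_i\Big|^2\le n\sum_ix_i^2,\qquad \Big|\sum_ix_iX_{i+1}\Big|\le\Big|\sum_ix_iX_i\Big| .
$$
The first inequality holds because conditional expectation is a contraction. For the second, condition $\sum_ix_iw_{i+1}$ on the larger data $(w_0,y_1,\dots,y_{L+1})$. By Lemma 4(ii), the result has the law of $\sum_ix_iX_i$.

Put $d=|X_0-X_j|$. The second inequality gives $|X_j|^2\le\kappa$ and $|X_0-X_{ij}|\le id$. For every positive integer $l$,
$$
\sqrt{nl}\ \ge\ \Big|\sum_{i=0}^{l-1}X_{ij}\Big|\ \ge\ l\sqrt\kappa-\frac{d\,l(l-1)}2 .
$$
Choose $l=\lceil4n/\kappa\rceil$, so that the left side is at most $l\sqrt\kappa/2$. Then $d\ge\sqrt\kappa/(l-1)\ge\kappa^{3/2}/(4n)$. Finally, $\langle X_0,X_j\rangle\le\kappa-d^2/2$. ∎

## Appendix C: Proof of Lemma 6

(i) Let $\rho_i$ be the canonical correlations, so that $\mathcal I=-\frac12\sum_i\log(1-\rho_i^2)$. Passing to sums and differences of the canonical coordinates gives
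$$
\log\Lambda=\mathcal I+\tfrac12\sum_i\rho_i(U_i^2-V_i^2),
$$
with independent standard normals $U_i,V_i$. Therefore
$$
\log\mathbb E\Lambda^\theta=\theta\mathcal I-\tfrac12\sum_i\log(1-\theta^2\rho_i^2)\le\theta\mathcal I+\theta^2\mathcal I,
$$
by convexity of $-\log(1-x)$.

(ii) Scale so that $v=1$. Write $X=Tz+w$ with $w$ independent of $z$, so that $TT^T+\operatorname{Cov}w=V$. The Gaussian moment generating functions satisfy
$$
\log\mathbb Ee^{\theta z^Tw}\le\frac{\theta^2\operatorname{tr}V}{2(1-|\theta|\sqrt{\|V\|})},\qquad
\log\mathbb Ee^{\theta(z^TTz-\operatorname{tr}T)}\le\frac{\theta^2\operatorname{tr}V}{1-2|\theta|\sqrt{\|V\|}},
$$
whenever the denominators are positive.

A bound of the form $\theta^2a/(2(1-|\theta|b))$ implies deviation at most $\sqrt{2at}+bt$, except with probability $2e^{-t}$ [24, §2.4]. The two terms thus deviate by at most $\Delta$ and $2\Delta$, respectively. In the independent case, $T=0$. ∎

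## Appendix D: Proof of Theorem 12

Put $x_t=1-g_0^{2t}$. The sum
$$
\Theta=\sum_{t=1}^L\frac{\varrho(x_t-x_{t-1})}{1+\varrho x_t}
$$
is a Riemann sum for $\int_0^{x_L}\varrho(1+\varrho x)^{-1}dx$ with mesh $1-g_0^2$. Choose $g_0$ and then $L$ so that $\Theta\ge(1-\epsilon/2)\log(1+\varrho)$.

We use three facts about $G$.

1. For fixed $j$, $\limsup_n\|G^j\|\le j+1$ almost surely [25]. By submultiplicativity, there are constants $c$ and $g_1<1$ such that, with probability tending to one, $\|A^j\|\le cg_1^j$ for all $j$.
2. For fixed $i,j$, the quantity $n^{-1}\operatorname{tr}G^i(G^j)^T$ tends in probability to $\mathbf 1_{i=j}$. These are the standard limiting moments of a Gaussian matrix, given by Wick's formula.
3. The law of $G$ is invariant under conjugation by a Haar rotation $O$. For a fixed matrix $T$, the bilinear form of $EOTO^TE^T$ on two unit vectors is $2\|T\|$-Lipschitz in $O$. Concentration on $SO(n)$ and a union bound over two nets of size $9^p$ give
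$$
\big\|EOTO^TE^T-n^{-1}(\operatorname{tr}T)I\big\|\le c'\|T\|\sqrt{p/n},
$$
with probability at least $1-2e^{-p}$.

For large $\nu$ and $p$, any fixed finite family of matrices $CA^i(A^j)^TC^T$ is therefore as close as desired to $\mathbf 1_{i=j}\,\Pi(1-g_0^2)g_0^{2j}I$ in operator norm. Fact 1 controls the tails of infinite sums of these matrices. This proves stability and the claim about power.

The filter equation gives $\Sigma\preceq\delta\sum_jA^j(A^j)^T$. Replacing $\Sigma$ by this bound increases $\Omega$ to a matrix $\bar\Omega\succeq\sigma^2I$. The estimates above give, with arbitrarily small error in operator norm,
$$
\bar\Omega\approx\operatorname{diag}\big((\sigma^2+\delta\Pi+\Pi x_t)I_p\big)_{t=1}^L,\qquad
H_0H_0^T\approx\operatorname{diag}\big(\Pi(x_t-x_{t-1})I_p\big)_{t=1}^L .
$$
For $\nu$ large enough, it follows that
$$
\kappa_L\ge\operatorname{tr}(\bar\Omega^{-1}H_0H_0^T)\ge p\Theta-\tfrac\epsilon2\,p\log(1+\varrho)\ge(1-\epsilon)p\log(1+\varrho). \qquad ∎
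$$
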